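# Inverting a Steady State When Users Remember: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Steady-state inversion infers the choices of users from the popularity of items. It assumes that all users follow one Markov chain, choosing each neighbor in proportion to a known weight times an unknown score. We study the problem when users also carry a finite hidden state with known dynamics, such as a taste or a recent history, and restart with probability $\tau$ at each step. Let $\rho$ be the largest correlation between the hidden state and the next click that is compatible with the observed popularities.

We show that the problem has a phase transition at $\rho^2=\tau$. Every strictly consistent target is attained by some scores. If $\rho^2<\tau$, the transition probabilities are unique on every graph, and a simple iteration converges at a geometric rate that depends only on $\rho$ and $\tau$. If $\rho^2$ may exceed $\tau$ by any constant, there can be exponentially many solutions, and finding one to a small constant accuracy is PPAD-complete. This holds already on graphs of bounded degree with two types of memoryless users, each with its own restart distribution. When the hidden state is instead limited by a bound on odds ratios, uniqueness and tractability again fail at a common value of $\tau$, which we locate within a factor of two.

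## 1. INTRODUCTION

A website that publishes view counts reveals the steady state of its users' browsing, but not the links they followed. Kumar, Tomkins, Vassilvitskii, and Vee [14] showed that one axiom closes this gap. If users choose among the available links in proportion to a score attached to each destination, then the view counts determine all transition probabilities, and these can be computed efficiently.

Their model treats all visitors of a page alike. Real users differ in taste, and their next click depends on where they have been [6]. On a music site, the listeners of one song include jazz fans and pop fans, who favor different recommendations. To infer the scores we need the mix of listeners at each song. That mix is unobserved, and it is produced by the very scores we are seeking. This circularity raises the following question:

*How much hidden memory can users have before the steady state stops determining their choices?*

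We let each user carry a hidden state that affects the weights of the links and is updated after each click. As in PageRank, the user teleports with probability $\tau$ at each step and begins a new session. Adding teleportation is one of the directions proposed in [14]. Everything about the process is known except the scores, and only the popularity of each item is observed.

We measure memory by a number $\rho\in[0,1)$. Any guess for the mix of hidden states at each item, combined with the observed popularities, yields a joint law for the hidden state and the next click. We take $\rho$ to be the largest correlation between the two, over all items and all guesses. The memoryless model has $\rho=0$.

Our main result has three parts. They apply to targets satisfying a flow condition that every true steady state satisfies.

1. Scores attaining the target always exist, and finding them approximately is in PPAD.
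2. If $\rho^2<\tau$, the transition probabilities are unique. Approximate scores are found by solving $O(1/(\tau-\rho^2))$ memoryless problems per bit of accuracy, whatever the graph and the number of hidden states.
3. For every rational $\tau$ and every $r>\tau$, instances with $\rho^2\le r$ can have exponentially many solutions. They are also PPAD-hard to solve to some constant relative accuracy. Two types of users suffice.

The threshold has a short explanation. Suppose our guess about the hidden mix is slightly wrong. The scores must compensate to keep the popularities fixed, and the compensation distorts the mix at the next step. In the $\chi^2$ sense, this multiplies the error by at most $1/(1-\rho^2)$, while teleportation multiplies it by at most $1-\tau$. When the product exceeds one, we can build an amplifier. Most of the work lies in wiring such amplifiers into circuits with only a constant loss.

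There is also a version that can be read directly from the weights. Suppose the hidden state changes the odds between any two links by a factor of at most $e^\Delta$. We show that there is again a single critical value of $\tau$, lying between $1-1/\cosh(\Delta/4)$ and $1-1/\cosh^2(\Delta/4)$. At the customary $\tau=0.15$, odds ratios up to 5 are always invertible, while allowing odds ratios up to 11 makes the problem PPAD-complete.

## 2. RELATED WORK

Steady-state inversion was introduced in [14]. Maystre and Grossglauser [15] recast it as maximum-likelihood estimation, and Qu, Galichon, Gao, and Ugander [18] connected it to matrix scaling, which is solvable in polynomial time [13]. Recent work considers a partly known steady state [5] or the full law of the occupation times [17]. All of these concern a single chain with visible states. Gupta, Kumar, and Vassilvitskii [11] learn mixtures of chains, but from ordered trails. We use the memoryless problem as a subroutine, and Lemma 3 collects the known facts about it.

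The closest body of work is demand inversion in economics. When the population is heterogeneous but its composition is fixed, market shares determine mean utilities. This is due to Berry [1], with an algorithm by Berry, Levinsohn, and Pakes [3] and a general theory by Berry, Gandhi, and Haile [2]. In dynamic models the composition depends on the utilities, and practitioners alternate between inverting and updating it [10]. Our algorithm is an iteration of this familiar kind. What is new, to our knowledge, is the condition under which it works and the proof that the condition is tight.

Maximal correlation is a classical measure of dependence [19]. Its square also governs reconstruction on trees, where electrical networks play a role as well [9]. The bound $\tanh(\Delta/4)$ goes back to Birkhoff [4] and Hopf [12]. A uniqueness threshold that is also a computational threshold is best known from the hard-core model, through the work of Weitz [21] and Sly [20]. Our reduction starts from the Pure-Circuit problem of Deligkas, Fearnley, Hollender, and Melissourgos [7].

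## 3. PRELIMINARIES

Let $G=(V,E)$ be a directed graph on $n$ nodes in which every out-neighborhood $\Gamma_{\rm out}(i)$ is nonempty. Let $Z$ be a finite set of *hidden states*. A *state* is a pair $h=(i,z)\in V\times Z$. Each edge has a weight $w^z_{ij}>0$ for each $z$.

Given scores $s:V\to\mathbb R^{>0}$, a user who clicks in state $h=(i,z)$ moves to $j\in\Gamma_{\rm out}(i)$ with probability
$$T_s(h,j)=\frac{w^z_{ij}s_j}{\sum_{k\in\Gamma_{\rm out}(i)}w^z_{ik}s_k}.$$
The next hidden state is then drawn from a known *update rule* $R(\cdot\mid h,j)$. Write $P_s$ for the resulting transition matrix on states. For example, $z$ may record the last few nodes visited. If clicks never change $z$, we call the hidden states *types*.

At each step the user clicks with probability $\beta=1-\tau\in(0,1)$, and otherwise restarts from a known distribution $\nu$ on states. The stationary distribution is the unique solution of
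$$\mu_s=\tau\nu+\beta\mu_sP_s .$$
Let $\pi_s$ be its marginal on $V$. Numerical inputs are rational.

**PROBLEM 1 (INVERSION WITH HIDDEN STATE).** *Given $G,w,R,\nu,\tau$, a positive distribution $p$ on $V$, and $\epsilon>0$, find scores $s$ with $(1-\epsilon)p\le\pi_s\le(1+\epsilon)p$.*

We call such scores an *$\epsilon$-solution*, and a *solution* if $\pi_s=p$. In a solution, the fraction of clicks landing on $j$ must be
$$q_j=\Big(p_j-\tau\sum_z\nu(j,z)\Big)\Big/\beta .$$

**DEFINITION 2 (CONSISTENCY).** *The target $p$ is (strictly) consistent if there are values $F_{ij}>0$ on the edges with $\sum_jF_{ij}=p_i$ for all $i$ and $\sum_iF_{ij}=q_j$ for all $j$.*

This is the strict form of the condition in [14]. It does not involve the weights. Every positive $\pi_s$ satisfies it, with $F$ equal to the click frequencies. We assume it throughout.

## 4. FEASIBILITY AND SOLVABILITY

In this section we state the main theorem and prove its positive parts.

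### 4.1 Reduction to the bipartite case

Let $M_p$ be the set of distributions on states with node marginal $p$. Scores $s$ *clear* $\mu\in M_p$ if $\sum_h\mu(h)T_s(h,j)=q_j$ for all $j$. Finding them is the bipartite inversion problem of [14], with states on the left and nodes on the right.

**LEMMA 3.** *Every $\mu\in M_p$ is cleared by some scores $s(\mu)$. The matrix $T_{s(\mu)}$ is unique and depends smoothly on the consistent pair $(\mu,q)$. Rational scores $\hat s$ with $\|\mu P_{\hat s}-\mu P_{s(\mu)}\|_1\le\eta$ can be found in time polynomial in the input length and $\log(1/\eta)$.*

PROOF. With $\theta=\log s$, the clearing scores are the critical points of the convex function
$$\Phi(\theta)=\sum_{i,z}\mu(i,z)\log\sum_jw^z_{ij}e^{\theta_j}-\sum_jq_j\theta_j .$$
Let $N$ be the space of vectors that are constant on every out-neighborhood. By consistency, $\Phi$ is invariant under $N$, and
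$$\Phi(\theta)\ge\sum_{i,j}F_{ij}\Big(\max_{k\in\Gamma_{\rm out}(i)}\theta_k-\theta_j\Big)-\text{const}.$$
So $\Phi$ is coercive on $N^\perp$. Its Hessian is the form $x\mapsto\sum_h\mu(h)\operatorname{Var}_{T_s(h,\cdot)}(x)$, which is positive definite on $N^\perp$. This gives existence and uniqueness, and the implicit function theorem gives smoothness.

We bound the scores as in [14]. Join two nodes if they share an in-neighbor, and sort one component by $\theta$. Let $S$ be the set of its nodes above a gap of length $D$, let $A$ be the set of in-neighbors of $S$, and let $W$ be the ratio of the largest weight to the smallest. Some node of $A$ also points outside $S$, so $q(S)\le p(A)-F_{\min}$. Clearing gives $q(S)\ge p(A)-nWe^{-D}$. Hence $D\le\log(nW/F_{\min})$, which is polynomially bounded when $F$ is found by linear programming.

The ellipsoid method therefore minimizes $\Phi$ to within $\eta^2/2$ in polynomial time. The excess of $\Phi$ at $\hat s$ equals $\sum_h\mu(h)\,\mathrm{KL}(T_{s(\mu)}(h,\cdot)\,\|\,T_{\hat s}(h,\cdot))$, and Pinsker's inequality completes the proof. □

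The lemma applies equally to edges between two different node sets and to unnormalized masses. It shows that
$$\Psi(\mu)=\tau\nu+\beta\mu P_{s(\mu)}$$
is a continuous map from $M_p$ to itself.

**LEMMA 4.** *If $s$ is a solution, then $s$ clears $\mu_s$ and $\Psi(\mu_s)=\mu_s$. Conversely, for all $\mu\in M_p$ and all $s$,*
$$\|\pi_s-p\|_1\le\|\tau\nu+\beta\mu P_s-\mu\|_1/\tau .$$

PROOF. For the first claim, take node marginals in the equation for $\mu_s$. For the second, write $\mu_s-\mu=(\tau\nu+\beta\mu P_s-\mu)+\beta(\mu_s-\mu)P_s$ and take norms. □

### 4.2 The threshold and the algorithm

The *maximal correlation* of random variables $X,Y$ is the least $c\ge0$ such that $\operatorname{Var}\mathbb E[\theta(Y)\mid X]\le c^2\operatorname{Var}\theta(Y)$ for all functions $\theta$. It is symmetric in $X$ and $Y$.

**DEFINITION 5 (CORRELATION AND SPREAD).** *For $\mu\in M_p$ and a node $i$, draw $z$ in proportion to $\mu(i,\cdot)$ and then $j$ from $T_{s(\mu)}((i,z),\cdot)$. The correlation $\rho$ of the instance is the supremum, over $\mu$ and $i$, of the maximal correlation of $z$ and $j$. The spread of the instance is*
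$$\Delta=\max_{i,\;z,z',\;j,k\in\Gamma_{\rm out}(i)}\ \log\frac{w^z_{ij}\,w^{z'}_{ik}}{w^z_{ik}\,w^{z'}_{ij}} .$$

**THEOREM 6.**

*(a) Every consistent instance has a solution, and Problem 1 on consistent instances is in PPAD.*

*(b) If $\rho^2<\tau$, all solutions have the same matrix $T_s$. Algorithm 1 finds an $\epsilon$-solution in*
$$O\Big(\frac1{\tau-\rho^2}\log\frac2{\epsilon\tau p_{\min}}\Big)$$
*rounds, and in time polynomial in the input length, $\log(1/\epsilon)$, and $1/(\tau-\rho^2)$.*

*(c) For every rational $\tau\in(0,1)$ and every $r>\tau$, there is an $\epsilon>0$ for which Problem 1 is PPAD-hard on consistent instances with $\rho^2\le r$, two types, and bounded degree. Such instances can have $2^{\Omega(n)}$ solutions, any two of which differ by at least $0.9$ in some entry of $T_s$.*

The algorithm does not need to know $\rho$.

**Algorithm 1** Inversion with hidden state

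```
1: μ' ← any element of M_p
2: repeat
3:    μ  ← μ'
4:    s  ← s(μ)                 {Bipartite inversion}
5:    μ' ← τν + β μ P_s         {Update the hidden mix}
6: until ‖μ' − μ‖₁ ≤ ε τ p_min / 2
7: return s
```

We first relate the two parameters. The conclusion $\rho\le\tanh(\Delta/4)$ is of Birkhoff–Hopf type, but we will also need the pointwise form.

**LEMMA 7.** *Suppose the spread at node $i$ is at most $\Delta=4d$. Fix any scores and any function $\theta$ on $\Gamma_{\rm out}(i)$. Let $u_z$ and $\sigma_z$ be the mean and standard deviation of $\theta$ under $T_s((i,z),\cdot)$. Then some $c$ satisfies $|u_z-c|\le\sigma_z\sinh d$ for all $z$. Consequently the maximal correlation at $i$ is at most $\tanh d$.*

PROOF. Assume $d>0$, and let $P,Q$ be the choice distributions of $z,z'$. The ratios $P_j/Q_j$ lie in some interval $[ke^{-2d},ke^{2d}]$. So there are nonnegative vectors $A,B$ with
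$$P=k(e^dA+e^{-d}B),\qquad Q=e^{-d}A+e^dB .$$
If $A$ or $B$ vanishes, then $P=Q$. Otherwise $P$ and $Q$ are mixtures of the normalized $A$ and $B$. Their weights on $A$ are $a=\frac{1+\tanh(x+d)}2$ and $b=\frac{1+\tanh(x-d)}2$ for some $x$.

Let $D$ be the absolute difference between the means of $\theta$ under the two components. Then $|u_z-u_{z'}|=(a-b)D$, while $\sigma_z\ge D\sqrt{a(1-a)}$ and $\sigma_{z'}\ge D\sqrt{b(1-b)}$. Moreover,
$$\frac{a-b}{\sqrt{a(1-a)}+\sqrt{b(1-b)}}=\frac{\sinh d}{\cosh x}\le\sinh d .$$
So the intervals $u_z\pm\sigma_z\sinh d$ intersect pairwise, and they share a point $c$.

For any law of $z$ we get $\operatorname{Var}u_z\le\sinh^2d\cdot\mathbb E\sigma_z^2$. Since $\operatorname{Var}\theta=\operatorname{Var}u_z+\mathbb E\sigma_z^2$, the last claim follows. □

### 4.3 Algorithm analysis

We track a small error through the rounds of the algorithm. The same notions will be used for the hardness proof.

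A *stage* is a bipartite graph from one layer of nodes to the next, together with choice probabilities $T(h,j)$ that are positive exactly on its edges, an update rule, and a nonnegative *inflow* $\nu'$ on the states of the second layer. It takes a *reference measure* $\mu$ on the first layer to $\mu'=\mu P+\nu'$. We require every node to have positive mass.

The stage also acts on any other measure with the same node masses as $\mu$. We first rescore $T$ so that each node of the second layer receives its reference mass, and then apply the stage. By Lemma 3 this *stage map* is well defined and smooth. A *cascade* is a sequence of stages, with reference measures $\mu_0,\dots,\mu_t$.

A *signal* at $\mu$ is a vector $\delta$ on states that vanishes wherever $\mu$ does and has $\sum_z\delta(i,z)=0$ at every node. Its *energy* and *visible energy* are
$$\|\delta\|^2=\sum_h\frac{\delta(h)^2}{\mu(h)},\qquad U(\delta)=\sum_i\frac{\big(\sum_z|\delta(i,z)|\big)^2}{\sum_z\mu(i,z)} .$$
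The derivative of the stage map takes a signal $\delta$ at $\mu$ to a signal $\delta'$ at $\mu'$. A cascade thus takes $\delta_0$ to $\delta_1,\dots,\delta_t$.

**LEMMA 8.**

*(a) If the maximal correlation under $(\mu,T)$ is at most $\rho$ at every node, then $\|\delta'\|^2\le\|\delta\|^2/(1-\rho^2)$.*

*(b) If the spread is at most $\Delta$, then $\|\delta'\|^2\le\|\delta\|^2+e^\Delta\sinh^2(\Delta/4)\,U(\delta)$.*

PROOF. By scaling, assume $\mu$ is a probability measure. Draw a state $H$ from $\mu$, with node $I$. Let $J$ be the next node and $H'$ the next state. Put $g=\delta/\mu$, so that $\mathbb E[g(H)\mid I]=0$.

Let $\theta$ be the derivative of the log-scores in direction $\delta$, and define
$$u(H)=\mathbb E[\theta_J\mid H],\qquad \mathcal D=\mathbb E(\theta_J-u(H))^2 .$$
The logarithmic derivative of the joint mass $\mu(H)T(H,J)$ is
$$f=g(H)+\theta_J-u(H).$$
Hence $\delta'(h')=\mathbb E[f\,\mathbf 1_{H'=h'}]$. Since $\mu'(h')\ge\Pr[H'=h']$, Cauchy–Schwarz gives
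$$\|\delta'\|^2\le\mathbb Ef^2=\|\delta\|^2+\mathcal D .$$

It remains to bound $\mathcal D$. The arrivals at each node are held fixed, so $\mathbb E[f\mid J]=0$. Therefore $0=\mathbb E[f\theta_J]=\mathbb E[gu]+\mathcal D$. It follows that, for any numbers $c_i$,
$$\mathcal D=-\mathbb E\big[g(H)\,(u(H)-c_I)\big].\tag{1}$$

For (a), take $c_I=\mathbb E[u\mid I]$ and put $B=\mathbb E(u-c_I)^2$. The correlation bound says that $B\le\rho^2(B+\mathcal D)$. By (1),
$$\mathcal D^2\le\|\delta\|^2B\le\|\delta\|^2\frac{\rho^2}{1-\rho^2}\,\mathcal D,$$
which gives (a).

For (b), take $c_i$ from Lemma 7. Two choice distributions at the same node are within a factor $e^\Delta$ pointwise, so the variances of $\theta$ under them are within a factor $e^\Delta$. By (1) and Cauchy–Schwarz,
$$\mathcal D\le\sinh(\Delta/4)\sum_i\Big(\sum_z|\delta(i,z)|\Big)\max_z\sigma_{i,z}\le\sinh(\Delta/4)\sqrt{U(\delta)\,e^\Delta\,\mathcal D}.\qquad\square$$

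Any $t$ rounds of Algorithm 1 unroll into a cascade. Its layers are copies of $V$, its reference measures are $\mu_k=\beta^{-k}\Psi^k(\mu)$, and its inflows are $\beta^{-k}\tau\nu$. Let $L_t$ be any upper bound on $\beta^t\|\delta_t\|^2/\|\delta_0\|^2$ over all starting points $\mu\in M_p$ and all nonzero signals. By Lemma 8(a), we may take
$$L_t=\Big(\frac{1-\tau}{1-\rho^2}\Big)^t.\tag{2}$$

**LEMMA 9.** *For all $\mu,\tilde\mu\in M_p$, we have $\|\Psi^t(\mu)-\Psi^t(\tilde\mu)\|_1\le3\sqrt{L_t\,\|\mu-\tilde\mu\|_1}$.*

PROOF. Let $\delta=\tilde\mu-\mu$. For $0<x<1$, this is a signal at $\mu+x\delta$. That measure is at least $x\delta$ where $\delta>0$, and at least $(1-x)|\delta|$ where $\delta<0$. So the energy of $\delta$ there is at most $\|\delta\|_1/(2x(1-x))$.

The derivative of $\Psi^t(\mu+x\delta)$ in $x$ is $\beta^t\delta_t$. Its energy at the probability measure $\Psi^t(\mu+x\delta)$ is $\beta^t\|\delta_t\|^2$, and this bounds its squared $\ell_1$ norm. Now integrate, using $\int_0^1(2x(1-x))^{-1/2}dx<3$. □

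### 4.4 Existence, uniqueness, and rate of convergence

PROOF OF THEOREM 6(a). By Brouwer's theorem $\Psi$ has a fixed point, and by Lemma 4 its clearing scores are a solution.

The domain $M_p$ is a product of simplices, and $\Psi$ can be evaluated to any number of bits in polynomial time. Lemma 7 and (2) give $L_1\le\cosh^2(\Delta/4)\le W$. By Lemma 9, each bit of the output of $\Psi$ therefore needs only polynomially many bits of its input. For such maps, finding $\mu$ with $\|\Psi(\mu)-\mu\|_1\le\eta$, with $\eta$ given in binary, is in PPAD [8, 16]. Lemmas 3 and 4 turn such a point into an $\epsilon$-solution. □

PROOF OF THEOREM 6(b). By (2), $L_t\le e^{-(\tau-\rho^2)t}$. Lemma 9 then shows that $\Psi$ has only one fixed point. Every solution clears this fixed point, so $T_s$ is unique by Lemma 3.

Lemma 9 also gives $\|\Psi^{t+1}(\mu)-\Psi^t(\mu)\|_1\le3\sqrt{2L_t}$, which yields the bound on the number of rounds. The output is an $\epsilon$-solution by Lemma 4.

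For finite precision, let $\eta=(\epsilon\tau p_{\min}/100)^2$ and carry out round $k$ to accuracy $\eta/k^4$, rounding the iterate within $M_p$. Applying Lemma 9 to each rounding error shows that the computed iterates stay within $3\sum_k\sqrt\eta/k^2\le5\sqrt\eta$ of the exact ones. This affects neither the round bound nor the guarantee. □

## 5. HARDNESS

We first show that Lemma 8(a) can be tight at every stage of a long cascade. We then show that any cascade with enough gain can simulate circuits.

### 5.1 An amplifier

**LEMMA 10.** *Let $\tau<r<1$ and $K>0$. There is a cascade with two types and rational data, whose graph is a binary tree, and a nonzero rational signal with $\beta^tU(\delta_t)\ge K\|\delta_0\|^2$. At each internal node the squared maximal correlation is at most $r$ for every mix of the types, provided the two children receive their reference shares.*

PROOF. Call the types $+$ and $-$. The *odds* of a node is the ratio of its two masses. Consider a node whose children receive shares $a_1+a_2=1$ and have reference odds $\alpha_1,\alpha_2$.

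Changing the mix and rescoring preserves the ratio of the children's odds. These odds therefore become $\alpha_1X$ and $\alpha_2X$ for some $X>0$. (If one type is absent, the correlation is zero.) The odds of the parent is then
$$O(X)=AX\,\frac{1+CX}{1+BX},$$
where
$$A=a_1\alpha_1+a_2\alpha_2,\qquad B=a_1\alpha_2+a_2\alpha_1,\qquad C=\alpha_1\alpha_2/A .$$

Let $y,y_1,y_2$ be the fractions of type $+$ at the parent and the children, and let $c(X)$ be the squared maximal correlation. Since $y=a_1y_1+a_2y_2$ and $dy_j/d\log X=y_j(1-y_j)$,
$$1-c(X)=\frac{\sum_ja_jy_j(1-y_j)}{y(1-y)}=\frac{d\log O}{d\log X}.\tag{3}$$
Hence
$$c(X)=\frac{BX}{1+BX}-\frac{CX}{1+CX}.\tag{4}$$

We choose the split so that $c$ is largest at the reference point $X=1$. Fix $r'\in(\tau,r)$ and put $B_0=(1+r')/(1-r')$. Given the parent's reference odds $O_0$, let $\alpha_1>\alpha_2$ be the roots of
$$\alpha^2-B_0(1+O_0)\,\alpha+O_0 .$$
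This polynomial is positive at $0$ and negative at $1$ and at $B_0$. So $0<\alpha_2<1<B_0<\alpha_1$, and we can choose positive shares with $B=B_0$. Then $A=\alpha_1+\alpha_2-B_0=B_0O_0$ and $C=1/B_0$. Thus $O(1)=O_0$, as required, and
$$c(X)=\frac{B_0^2-1}{B_0^2+1+B_0(X+1/X)}\le r',$$
with equality at $X=1$. Build the tree by splitting every node in this way, with no inflow.

Suppose a signal changes the log-odds at a node of mass $m$ at rate $\psi$. Its energy there is $m\,y(1-y)\psi^2$, and its visible energy is $4m\,(y(1-y))^2\psi^2$. By (3), both children have rate $\psi/(1-r')$, and their total energy is that of the parent divided by $1-r'$. Hence $\|\delta_k\|^2=(1-r')^{-k}\|\delta_0\|^2$.

A constant fraction of this energy is visible. If $O_0\le1$ then $1<\alpha_1<2B_0$, and if $O_0\ge1$ then $1/(2B_0)<\alpha_2<1$. So one child $j$ has $y_j(1-y_j)\ge1/(8B_0)$. Its share satisfies
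$$a_j\ge a_1a_2(y_1-y_2)^2=r'\,y(1-y).$$
The visible energy of this child is therefore at least $r'/(16B_0^2)$ times the energy of the parent. Since $\beta/(1-r')>1$, the ratio $\beta^tU(\delta_t)/\|\delta_0\|^2$ tends to infinity.

Choose $t$ so that the ratio exceeds $K$. The ratio and the maximum of (4) are continuous in the data. As $r'<r$, a close rational approximation has all the stated properties. □

### 5.2 From amplifiers to circuits

**THEOREM 11.** *Fix rationals $\tau\in(0,1)$ and $\gamma\in(0,1/4]$, and let $K=2500/(\gamma^2\beta^6)$. Suppose a rational cascade has a nonzero rational signal with $\beta^tU(\delta_t)\ge K\|\delta_0\|^2$. Then there is a family of consistent bounded-degree instances on which Problem 1 is PPAD-hard for some constant $\epsilon>0$. The family includes instances with $2^{\Omega(n)}$ solutions, any two differing by at least $0.9$ in some entry of $T_s$. Outside the stages of copies of the cascade, clicks do not change the hidden state and the spread is at most $4\operatorname{artanh}(2\gamma)$.*

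There are two obstacles. A cascade may gain energy merely by concentrating a signal on very little mass, so its output cannot be fed directly into another copy. Also, we know its behavior only for infinitesimal signals. We overcome both by placing many binary choices in series, like the elements of an electrical circuit.

*Normalization.* Scale $\delta_0$ to be integral, and then scale all reference measures and inflows so that $\|\delta_0\|^2=1$. For a node $i$ in the last layer, put
$$M_i=\sum_z\mu_t(i,z),\qquad e_i=\sum_z|\delta_t(i,z)| ,$$
and let $\phi_i$ be the fraction of $M_i$ in states with $\delta_t>0$. Write $U=\sum_ie_i^2/M_i$ and $\lambda=\sqrt{\beta^t/U}$. Let $\ell$ be a large integer.

We specify an unnormalized restart inflow $\iota$ and work with the solution of $\mu=\iota+\beta\mu P_s$. Normalizing multiplies all masses by a factor independent of $s$.

*Rings.* The construction takes a network of *variables* $v$ with biases $b_v$, where $e^{b_v}$ is rational, and *wires* $u\to v$ with signs $\varsigma_{uv}=\pm1$. Each variable has at most two incoming and two outgoing wires.

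Each variable gets a copy of the cascade, with the inflow to layer $k\ge1$ multiplied by $\beta^k$. It also gets a *ring*, which is a cyclic sequence of nodes alternating between *choosers* and *collectors*. A chooser points only to the collectors on its left and right. Collectors receive no other flow. A chooser has *size* $m$ if its reference mass is $2m/\beta$, so that it sends out flow $2m$. There are three kinds of chooser.

- **Limiter.** Each ring has one, of size $\ell^{-2}$, fed by restarts. In every hidden state its weights are $1$ to the left and $e^{b_v}$ to the right.

- **Writers.** For each first-layer state $h=(i,z)$ with $\delta_0(h)\ne0$, the ring has $\ell|\delta_0(h)|$ writers of size $\mu_0(h)/(\beta\ell|\delta_0(h)|)$. They have equal weights and are fed by restarts in hidden state $z$. Since $\sum_z\delta_0(i,z)=0$, the writers for $i$ can be placed in adjacent pairs, with $\delta_0>0$ on the left and $\delta_0<0$ on the right. The collector inside each pair points only to node $i$ of the variable's cascade. First-layer states with $\delta_0(h)=0$ receive $\mu_0(h)$ directly from restarts.

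- **Readers.** Each last-layer node with $e_i>0$ points, with equal weights, to $2n_i$ new nodes, where $n_i=\lceil\lambda\ell e_i\rceil$. These nodes form two *banks*, each containing $n_i$ of them for every $i$. A wire $u\to v$ inserts one bank of $u$ into the ring of $v$, as choosers of size $m_i=\beta^{t+2}M_i/(4n_i)$. Their weights sum to one, and the right weight in hidden state $z$ is
$$\tfrac12+\varsigma_{uv}\,\gamma\,\big(\mathbf 1[\delta_t(i,z)>0]-\phi_i\big).$$

Every node still lacking an out-neighbor points to a private sink with a self-loop. Outside the cascades, only the readers have weights that depend on $z$. These lie in $[\frac12-\gamma,\frac12+\gamma]$, which gives the bound on the spread.

*The target.* Let $p$ be the steady state when all biases are zero and all scores are equal. In that state every chooser splits its flow evenly, and layer $k$ of each cascade carries $\beta^k\mu_k$. Consistency does not involve the weights, so $p$ is consistent for all biases.

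### 5.3 Analysis of a ring

Given scores, define $x_v\in(-1,1)$ so that the limiter of $v$ goes right with probability $(1+x_v)/2$.

**LEMMA 12.** *There are constants $\kappa\ge100/\beta^2$, $\ell$, and $\epsilon>0$, independent of the network and its biases, such that every $\epsilon$-solution satisfies, for all $v$,*
$$\Big|\,2\operatorname{artanh}x_v-b_v-\kappa\sum_{u\to v}\varsigma_{uv}x_u\Big|\le26/\beta^2 .$$

PROOF. Define the *voltage* of a chooser as $\log(s_{\rm right}/s_{\rm left})$. The voltages around a ring sum to zero. The limiter's voltage is exactly $2\operatorname{artanh}x_v-b_v$. We compute the others, first for an exact solution. The constants in $O(\cdot)$ depend only on the cascade, $\tau$, and $\gamma$.

*Flows.* Let $c=x_v/\ell^2$. The limiter sends $\ell^{-2}+c$ to the right. A collector between choosers of sizes $m$ and $m'$ must receive $m+m'$. Going around the ring, every chooser of size $m$ therefore sends $m+c$ to the right and $m-c$ to the left.

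It follows that the first layer of the cascade of $v$ carries $\mu_0+(\beta x_v/\ell)\delta_0$. All nodes have their reference masses, so the later layers are given by the stage maps. The last layer carries
$$\beta^t\Big(\mu_t+\frac{\beta x_v}{\ell}\,\delta_t+O(\ell^{-2})\Big).\tag{5}$$

*Writers.* A writer for $h$ has voltage $2\operatorname{artanh}\big(\beta x_v|\delta_0(h)|/(\ell\mu_0(h))\big)$. Since $\|\delta_0\|^2=1$, the writers contribute $2\beta x_v+O(\ell^{-2})$ in total.

*Readers.* Consider a reader for node $i$ on the wire $u\to v$. Its mix of hidden states is that of its parent, given by (5) with $x_u$ in place of $x_v$. At zero voltage, the fraction of its users going right is
$$\frac12+\frac{\varsigma_{uv}\beta\gamma\,e_i\,x_u}{2\ell M_i}+O(\ell^{-2}).$$
The fraction it must send right is $\frac12+\frac c{2m_i}$.

The fraction going right is smooth and increasing in the voltage. Its derivative $k_i$ at the reference point is an average of terms $a(1-a)$ with $|a-\frac12|\le\frac14$, so $\frac3{16}\le k_i\le\frac14$. By the implicit function theorem, the voltage is
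$$\frac1{k_i}\Big(\frac{2n_i\,x_v}{\ell^2\beta^{t+2}M_i}-\frac{\varsigma_{uv}\beta\gamma\,e_i\,x_u}{2\ell M_i}\Big)+O(\ell^{-2}).$$
Summing over the bank gives $\omega x_v-\varsigma_{uv}\kappa x_u+O(1/\ell)$, where
$$\omega=\frac{2\lambda^2}{\beta^{t+2}}\sum_i\frac{e_i^2}{k_iM_i}\le\frac{11}{\beta^2},$$
$$\kappa=\frac{\beta\gamma\lambda}2\sum_i\frac{e_i^2}{k_iM_i}\ge2\beta\gamma\sqrt{\beta^tU}\ge\frac{100}{\beta^2}.$$

A ring contains at most two banks. So for a large fixed $\ell$, the total voltage around it is
$$2\operatorname{artanh}x_v-b_v-\kappa\sum_{u\to v}\varsigma_{uv}x_u+\xi_v,\qquad|\xi_v|\le25/\beta^2.\tag{6}$$
We also take $\ell$ large enough that $|c|\le m/2$ for every writer and reader.

*Approximate solutions.* Now let the node masses be within a factor $1\pm\epsilon$ of the target. Each ring has bounded length, so the same walk around it determines its flows up to $O(\epsilon)$, with constants now depending on $\ell$. The same then holds for the first layer of each cascade.

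By the continuity in Lemma 3, each later layer differs from its value above by $o(1)$ as $\epsilon\to0$. The voltage of a writer or reader is a continuous function of its mix and of the fraction it sends right, and this fraction stays away from $0$ and $1$. These voltages therefore also change by $o(1)$.

The convergence is uniform, because each ring involves at most three values in the compact interval $[-1,1]$ and has one of finitely many forms. The limiter's voltage is exact. So a small constant $\epsilon$ adds at most $1$ to the error in (6). □

### 5.4 The reduction

An instance of Pure-Circuit is a set of variables, each the output of exactly one gate. We must assign values in $\{0,1,\bot\}$ subject to two kinds of gate.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

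This problem is PPAD-complete [7]. By copying variables through trees of PURIFY gates, we may assume that each variable is an input to at most one gate.

PROOF OF THEOREM 11. Read $x_v\ge0.9$ as $1$, $x_v\le-0.9$ as $0$, and anything else as $\bot$. Give each variable an affine form $y_v$ as follows. The output of a NOR gate on $u,u'$ gets $-x_u-x_{u'}-1$. The two outputs of a PURIFY gate on $u$ get $x_u-0.4$ and $x_u+0.4$.

Use the coefficients of $y_v$ as the wire signs, and choose $b_v$ within $1$ of $\kappa$ times its constant term. The instance has linear size and bounded degree. By Lemma 12, every $\epsilon$-solution has
$$|2\operatorname{artanh}x_v-\kappa y_v|\le27/\beta^2 .$$
So $y_v\ge0.4$ forces the value $1$, and $y_v\le-0.4$ forces the value $0$.

At a NOR gate, two inputs $0$ give $y_v\ge0.8$, and an input $1$ gives $y_v\le-0.9$. At a PURIFY gate, one of the two forms always has absolute value at least $0.4$. If $|x_u|\ge0.9$, both do, and both have the sign of $x_u$. Thus every gate is satisfied, which proves hardness.

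For non-uniqueness, take one variable with zero bias and a positive wire to itself. For each $x\in(-1,1)$, the calculation in Lemma 12 defines flows with node masses $p$ and a voltage for every chooser. If these voltages sum to zero, they are realized by scores on the collectors. Together with the clearing scores in the cascade and equal scores elsewhere, they give an exact solution.

The sum (6) is continuous in $x$. It is negative at $0.9$ and positive at $-0.9$, and it tends to $\pm\infty$ as $x\to\pm1$. So there is a solution with $x>0.9$ and another with $x<-0.9$. Taking $k$ disjoint copies gives $2^k$ solutions on $O(k)$ nodes. □

PROOF OF THEOREM 6(c). Assume $r<1$, and choose a rational $\gamma\le1/4$ with $4\gamma^2\le r$. Apply Theorem 11 to the cascade of Lemma 10.

It remains to bound $\rho$. Take any $\mu\in M_p$. Each child in a tree has only one in-neighbor, so clearing gives it its reference share. By Lemma 10, the squared correlation at each internal tree node is at most $r$. At every other node it is at most $4\gamma^2$, by Lemma 7. □

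## 6. BOUNDED ODDS RATIOS

The correlation depends on the target and may be hard to evaluate. The spread depends only on the weights. We now show that it too has a sharp threshold.

**THEOREM 13.** *For every $\Delta>0$ there is a number $\tau^*(\Delta)$, with*
$$1-\frac1{\cosh(\Delta/4)}\ \le\ \tau^*(\Delta)\ \le\ 1-\frac1{\cosh^2(\Delta/4)},$$
*such that the following hold for fixed rational $\tau$ and consistent instances of spread at most $\Delta$.*

*(a) If $\tau>\tau^*(\Delta)$, all solutions have the same $T_s$. Algorithm 1 runs in polynomial time and takes $O(\log(2/(\epsilon p_{\min})))$ rounds, with a constant depending only on $\Delta$ and $\tau$.*

*(b) If $\tau<\tau^*(\Delta)$, there can be $2^{\Omega(n)}$ solutions with distinct $T_s$, and Problem 1 is PPAD-complete for some constant $\epsilon$. Bounded degree and a bounded number of hidden states suffice.*

PROOF. Let $d=\Delta/4$. Let $\Lambda_t$ be the supremum of $\|\delta_t\|^2/\|\delta_0\|^2$ over all $t$-stage cascades of spread at most $\Delta$ and all nonzero signals. Splitting a cascade in two shows that $\Lambda_{t+k}\le\Lambda_t\Lambda_k$. Hence $\Lambda=\lim_t\Lambda_t^{1/t}$ exists. Define $\tau^*=1-1/\Lambda$. Lemmas 7 and 8(a) give $\Lambda\le\cosh^2d$.

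For the lower bound, take types $z=\pm1$ on a binary tree, where type $z$ moves to child $j=\pm1$ with probability $e^{zjd}/(2\cosh d)$. The spread is $\Delta$. Start from $\mu_0=(\frac12,\frac12)$ and $\delta_0=(\frac12,-\frac12)$, which has energy $1$.

At a leaf $i$ the signal has the form $(c_i,-c_i)$. The mass of each type is conserved, so $\sum_ic_i=\frac12$. The two reference masses at each leaf have geometric mean $\frac12(2\cosh d)^{-t}$. Therefore
$$\|\delta_t\|^2\ge4(2\cosh d)^t\sum_ic_i^2\ge\cosh^td,$$
where the last step is Cauchy–Schwarz over the $2^t$ leaves. Thus $\Lambda\ge\cosh d$.

(a) Here $\beta\Lambda<1$. Rescoring preserves the spread, so we may take $L_t=\beta^t\Lambda_t$ in Lemma 9. This decays geometrically. The proof of Theorem 6(b) applies, with $\eta$ divided by the constant $\max_tL_t$.

(b) Here $\beta\Lambda>1$. Choose a rational $\gamma\le1/4$ with $4\operatorname{artanh}(2\gamma)\le\Delta$, and let $K$ be as in Theorem 11. Suppose every cascade of spread at most $\Delta$ had $\beta^kU(\delta_k)\le2K\|\delta_0\|^2$ for all $k$. Summing Lemma 8(b) over the stages would give $\Lambda_t=O(t\beta^{-t})$, contradicting $\beta\Lambda>1$. So some cascade has $\beta^tU(\delta_t)>2K\|\delta_0\|^2$.

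Raise its choice probabilities to a power slightly below one and renormalize, which makes the spread strictly less than $\Delta$. Then approximate all the data and the signal by rationals, keeping their supports. By continuity, the result satisfies the hypothesis of Theorem 11. □

The two bounds on $\tau^*$ differ by the factor $1+1/\cosh(\Delta/4)<2$.

The same proof works when instances and cascades are both restricted to two types. The lower-bound cascade has this form, and Theorem 11 adds no hidden states and no updates. Mixtures of two chains therefore have their own sharp threshold within the same bounds. For $\tau=0.15$, the bounds give uniqueness when $e^\Delta\le5.1$ and hardness when $e^\Delta\ge10.5$.

## 7. CONCLUSIONS

We asked when aggregate popularity determines the choices of users who have hidden tastes or memory. For proportional choice with known hidden dynamics, the answer is a comparison between $\rho^2$ and the restart probability. Below the threshold, the memoryless theory carries over to every graph at the cost of a logarithmic number of repetitions. Above it, solutions still exist, but in the worst case they are neither unique nor, unless PPAD has polynomial-time algorithms, efficiently computable.

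Several questions remain. We have not treated the boundary cases $\rho^2=\tau$ and $\tau=\tau^*(\Delta)$, and we do not know a closed form for $\tau^*(\Delta)$. The constant $\epsilon$ in our reduction depends on the distance to the threshold, and we have not estimated it. Our hard instances are carefully engineered, so typical graphs may tolerate much more memory. It would also be interesting to find the threshold for the other monotone choice rules considered in [14].
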